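\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Fitting Any Signal with Deep Image Prior: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Van Veen et al.: gradient
descent on an untrained ReLU generator with one hidden layer fits any signal at
a geometric rate, once the width is a constant multiple of the number of
measurements. Our proof is based on an exact identity for the residual, in which
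every hidden unit makes a positive semidefinite contribution, even when it
switches off. It then suffices that enough units stay active, which we show by
counting. Unlike the original argument, ours needs no perturbation bound for the
Jacobian, no uniform estimate over activation patterns, and no theorem from
random matrix theory. It also lowers the constant in the width requirement from
$4.3\times10^{15}$ to $10^7$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the problem of fitting measurements $y\in\R^m$ with an untrained
generator network, by minimizing a loss of the form
\begin{equation}\label{eq:loss}
  \mathcal{L}(W)=\frac12\norm{AV\ReLU(Wz)-y}^2 .
\end{equation}
Here $A\in\R^{m\times n}$ is the measurement matrix, $z\in\R^k$ is a fixed input,
$V\in\R^{n\times d}$ is a fixed random output layer, and $W\in\R^{d\times k}$
holds the weights of $d$ hidden units. This loss is neither convex nor smooth.
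Moreover, a unit that switches off receives no gradient and never returns, so
gradient descent can get stuck.

Ulyanov et al.~\cite{ulyanov} introduced untrained generators as image priors
under the name Deep Image Prior (DIP), and observed that they eventually fit noise
as well as signal. Van Veen et al.~\cite{vanveen} applied DIP to compressed
sensing and proved this overfitting phenomenon for the model~\eqref{eq:loss}: if
$d\ge Cm$, then with high probability gradient descent drives the loss to zero,
whatever $y$ is. Their theorem gives a reason to stop the optimization early.

Their proof, the only earlier one that we know of, shows that the Jacobian of the
network stays close to its initial value. Since the derivative of ReLU is
discontinuous, this takes considerable machinery. In this paper we show that the
Jacobian need not be compared with its initial value at all.

\medskip
\noindent\textbf{Our Contributions:}
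\begin{itemize}
\item In Section~\ref{sec:theory} we state the theorem of~\cite{vanveen} in a
slightly stronger form, with $C=10^7$ and a wider range of step sizes. The
original statement, with all of its constants, follows by substitution.
\item In Appendix~\ref{app:main} we show that gradient descent is exactly a
least-squares iteration on the hidden activations, with some coordinates damped.
Convergence follows from one induction and two lemmas about the initialization.
\item In Appendix~\ref{app:lemmas} we prove both lemmas. The only tools are
Markov's inequality, Hoeffding's inequality, and one net of the sphere.
\end{itemize}

\section{Background}
\label{sec:background}

\subsection{Global Convergence: Jacobian-Based Approaches}

A standard way to analyze overparameterized networks is to show that a geometrically
decreasing residual keeps the weights near their initialization, where the residual
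continues to decrease. See Du et al.~\cite{du} and Oymak and
Soltanolkotabi~\cite{os-path,os-moderate}. Our induction follows this scheme.
Replacing an activation by a diagonal matrix of secant slopes is also a known
device, used for generalized linear models in~\cite{os-path}.

Van Veen et al.~\cite{vanveen} is the closest work to ours. The authors invoke a
convergence theorem for non-smooth least squares from~\cite{os-moderate} and check
its hypotheses. They bound the initial Jacobian from below with a lower-tail
inequality of Oliveira~\cite{oliveira}. They bound its perturbation by applying
Gordon's lemma to all small column submatrices of $V$, together with two further
lemmas of~\cite{os-moderate} on sign changes. We use none of these results. We do
keep their observation that $AV$ is Gaussian, and the outline of their bound on the
initial misfit.

Nguyen~\cite{nguyen} gave a simple convergence proof for ReLU networks that avoids
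activation patterns. It draws its progress from training the output layer, which is
frozen in~\eqref{eq:loss}. Later guarantees for DIP treat other models, such as
convolutional generators~\cite{heckel} and smooth activations~\cite{buskulic}.

\subsection{Smallest Singular Values: Erasures and Small-Ball Estimates}

Our main lemma says that a Gaussian matrix stays well conditioned when the columns
of inactive units are deleted. Statements of this type appear in the work of
Fickus and Mixon~\cite{fickus} and Wang~\cite{wang} on erasure-robust frames, where
they are proved by a union bound over the deleted sets. We instead count, in each
direction, the columns that have a large inner product with that direction. This is
the small-ball idea of Koltchinskii and Mendelson~\cite{km}. We apply it jointly to
the columns and the initial activations, so that a single count handles every set
of units that gradient descent could switch off.

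\section{Theoretical Results}
\label{sec:theory}

Throughout, $A$, $y\neq0$ and $z\neq0$ are fixed. As in~\cite{vanveen}, gradients are
computed with the convention $\ReLU'(t)=\mathbb{I}_{\{t\ge0\}}$.

\begin{theorem}\label{thm:main}
Suppose that $AA^T=I_m$ and $d\ge10^7m$. Let $V$ and $W_0$ be independent, with
i.i.d.\ $\mathcal{N}(0,\nu^2)$ and $\mathcal{N}(0,1)$ entries respectively, where
$\nu=\frac{1}{\sqrt{dm}}\frac{\norm{y}}{\norm{z}}$. Then with probability at least
$1-2e^{-m/2}$, for every step size $0<\eta\le\frac{m}{4\norm{y}^2}$ the iterates
$W_{\tau+1}=W_\tau-\eta\nabla\mathcal{L}(W_\tau)$ satisfy
\[
  \norm{AV\ReLU(W_\tau z)-y}\le3\left(1-\frac{\eta\norm{y}^2}{64m}\right)^{\tau}\norm{y}
  \qquad\text{for all }\tau\ge0 .
\]
\end{theorem}

\begin{corollary}[Theorem 4.1 of~\cite{vanveen}, with $C=10^7$]\label{cor:original}
In the same setting, take $\eta=\frac{\bar\eta}{\norm{y}^2}\frac{8m}{4m+d}$ with
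$0<\bar\eta\le1$. Then with probability at least
$1-5e^{-m/2}-e^{-d/2}-e^{-4d^{2/3}m^{1/3}}$,
\[
  \norm{AV\ReLU(W_\tau z)-y}\le3\left(1-\frac{\bar\eta}{8(4m+d)}\right)^{\tau}\norm{y}
  \qquad\text{for all }\tau\ge0 .
\]
\end{corollary}

Indeed, this step size is admissible because $4m+d\ge32$, and it gives
$\frac{\eta\norm{y}^2}{64m}=\frac{\bar\eta}{8(4m+d)}$. At the largest step size in
Theorem~\ref{thm:main} the rate is $255/256$ in every dimension. The Jacobian bounds
of~\cite{vanveen} would also permit steps of this order; our contribution is the proof.

Our proof rests on two observations. First, each step multiplies the residual by
$I-\gamma BPB^T$. Here $\gamma$ is the rescaled step size, $B$ is a standard Gaussian
matrix, and $P$ is diagonal with entries in $[0,1]$, equal to $1$ on the units that
remain active. There is no error term, so we only need a lower bound for the active
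columns of $B$. Second, in any fixed direction, a constant fraction of the units have
both a large initial activation and a large inner product with that direction.
Switching off a fixed share of these units requires the activations to move a distance
of order $\sqrt d$. Gradient descent only moves them a distance of order $\sqrt m$.

\section{Conclusion}

We have given an elementary proof that gradient descent on a single-hidden-layer DIP
generator fits any signal at linear width. An exact identity for the residual replaces
the general convergence theorem and the perturbation analysis of the Jacobian. One
binomial count replaces the random matrix estimates.

\appendix

\section{Proof of Section~\ref{sec:theory}: Gradient Descent Fits Any Signal}
\label{app:main}

We rescale the problem in Section~\ref{app:notation} and derive the identity for the
residual in Section~\ref{app:prelim}. Section~\ref{app:keylemmas} states the two lemmas,
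which are proved in Appendix~\ref{app:lemmas}. Section~\ref{app:proof} contains the
induction.

\subsection{Notation}
\label{app:notation}

We write $\phi=\ReLU$, use $\norm{\cdot}$ for the Euclidean and spectral norms, and use
$\preceq$ for the positive semidefinite order. Define
\[
  B=\frac{AV}{\nu},\qquad
  h_\tau=\frac{\phi(W_\tau z)}{\norm{z}},\qquad
  r_\tau=Bh_\tau-\sqrt{dm}\,\frac{y}{\norm{y}},\qquad
  \gamma=\frac{\eta\norm{y}^2}{dm}.
\]
Since $AA^T=I_m$, the matrix $B\in\R^{m\times d}$ has i.i.d.\ $\mathcal{N}(0,1)$ entries.
The vector $h_0$ is independent of $B$, and its entries are i.i.d.\ copies of $\phi(g)$
with $g\sim\mathcal{N}(0,1)$. We write $B_i$ for the $i$th column of $B$, and $B_S$ for
the submatrix of columns indexed by $S$. The active set of $h\in\R^d$ is
$S(h)=\{i:h_i>0\}$.

The residual of the network is $AV\phi(W_\tau z)-y=\frac{\norm{y}}{\sqrt{dm}}\,r_\tau$,
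and the condition on the step size reads $0<\gamma\le\frac1{4d}$. Hence our goal is
\begin{equation}\label{eq:goal}
  \norm{r_\tau}\le3\sqrt{dm}\;q^\tau\quad\text{for all }\tau\ge0,
  \qquad\text{where } q=1-\frac{\gamma d}{64}.
\end{equation}

\subsection{Preliminaries}
\label{app:prelim}

The gradient is
$\nabla\mathcal{L}(W_\tau)=\nu^2\norm{z}\operatorname{diag}(\phi'(W_\tau z))\,B^Tr_\tau z^T$,
and $\eta\nu^2\norm{z}^2=\gamma$. So $u_\tau=W_\tau z/\norm{z}$ obeys
\[
  u_{\tau+1}=u_\tau-\gamma\operatorname{diag}(\phi'(u_\tau))\,B^Tr_\tau,
  \qquad h_\tau=\phi(u_\tau).
\]
Fix a unit $i$ and let $\delta=-\gamma\langle B_i,r_\tau\rangle$. Then
$h_{\tau+1,i}-h_{\tau,i}=p_i\delta$ for some $p_i\in[0,1]$, as the three possible cases show:
\begin{itemize}
\item If $u_{\tau,i}<0$, the unit does not move and $h_{\tau+1,i}=h_{\tau,i}=0$. Take $p_i=0$.
\item If $u_{\tau,i}\ge0$ and $h_{\tau,i}+\delta>0$, then $h_{\tau+1,i}=h_{\tau,i}+\delta$.
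Take $p_i=1$.
\item If $u_{\tau,i}\ge0$ and $h_{\tau,i}+\delta\le0$, then $h_{\tau+1,i}=0$, and the change
$-h_{\tau,i}$ lies in $[\delta,0]$.
\end{itemize}
With $P_\tau=\operatorname{diag}(p_1,\dots,p_d)$ this gives the exact identities
\begin{equation}\label{eq:step}
  h_{\tau+1}=h_\tau-\gamma P_\tau B^Tr_\tau,
  \qquad
  r_{\tau+1}=\left(I-\gamma BP_\tau B^T\right)r_\tau .
\end{equation}
Only the second case has $h_{\tau+1,i}>0$, so $p_i=1$ on $S(h_{\tau+1})$. Since
$BP_\tau B^T=\sum_ip_iB_iB_i^T$, it follows that
\begin{equation}\label{eq:order}
  B_{S(h_{\tau+1})}B_{S(h_{\tau+1})}^T\;\preceq\;BP_\tau B^T\;\preceq\;BB^T .
\end{equation}

\subsection{Lemmas for controlling the active columns and initial misfit}
\label{app:keylemmas}

\begin{lemma}[Active columns]\label{lem:active}
With probability at least $1-2e^{6m-d/5000}$, we have $\norm{B}\le2\sqrt d$ and
\[
  B_{S(h)}B_{S(h)}^T\succeq\frac{d}{64}\,I
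  \qquad\text{for all $h\in\R^d$ with }\norm{h-h_0}\le\frac{\sqrt d}{8}.
\]
\end{lemma}

\begin{lemma}[Initial misfit]\label{lem:misfit}
With probability at least $1-e^{-m/2}-e^{-d/20}$, we have $\norm{r_0}\le3\sqrt{dm}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

Since $d\ge10^7m$, the conclusions of both lemmas hold except with probability
$e^{-m/2}+3e^{6m-d/5000}\le2e^{-m/2}$. This event does not depend on the step size. On it
we prove~\eqref{eq:goal} by induction, the case $\tau=0$ being Lemma~\ref{lem:misfit}.

Suppose that~\eqref{eq:goal} holds at times $0,\dots,\tau$. By the first identity
in~\eqref{eq:step},
\[
  \norm{h_{\tau+1}-h_0}\le\gamma\norm{B}\sum_{s=0}^{\tau}\norm{r_s}
  \le\frac{\gamma\cdot2\sqrt d\cdot3\sqrt{dm}}{1-q}
  =384\sqrt m\le\frac{\sqrt d}{8},
\]
where the last step uses $(8\cdot384)^2<10^7$. Thus Lemma~\ref{lem:active} applies to
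$h_{\tau+1}$, and~\eqref{eq:order} yields
\[
  \frac{d}{64}\,I\preceq BP_\tau B^T\preceq4d\,I .
\]
As $\gamma\le\frac1{4d}$, the symmetric matrix $I-\gamma BP_\tau B^T$ has all its
eigenvalues in $[0,q]$. The second identity in~\eqref{eq:step} now gives
$\norm{r_{\tau+1}}\le q\norm{r_\tau}$, which is~\eqref{eq:goal} at time $\tau+1$. \qed

\section{Proof of Lemmas for the Active Columns and Initial Misfit}
\label{app:lemmas}

Let $g,g_1,\dots,g_N$ be i.i.d.\ $\mathcal{N}(0,1)$. We have $\E e^{g^2/4}=\sqrt2$, and
hence $\E e^{\phi(g)^2/4}=\frac{1+\sqrt2}{2}$. Markov's inequality therefore gives
\begin{align}
  \Prob\Big(\sum_{i=1}^Ng_i^2>tN\Big)&\le\left(\sqrt2\,e^{-t/4}\right)^N,\label{eq:chi}\\
  \Prob\Big(\sum_{i=1}^N\phi(g_i)^2>N\Big)
  &\le\Big(\tfrac{1+\sqrt2}{2}\,e^{-1/4}\Big)^N\le e^{-N/20}.\label{eq:relu}
\end{align}
The right side of~\eqref{eq:chi} is at most $e^{-N/3}$ for $t=3$, and at most $e^{-N/2}$
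for $t=4$. We also use Hoeffding's inequality~\cite{hoeffding}: a binomial variable $X$ with
parameters $(N,p)$ satisfies $\Prob(X\le(p-t)N)\le e^{-2t^2N}$ for $t>0$.

\subsection{Proof of Lemma~\ref{lem:active}}

For a unit vector $v\in\R^m$, call an index $i$ a \emph{witness} for $v$ if
\[
  h_{0,i}>1\qquad\text{and}\qquad|\langle B_i,v\rangle|>1 .
\]
For fixed $v$, the indices are witnesses independently, each with probability
$2\,\Prob(g>1)^2>2(0.1586)^2>\frac1{20}$. By Hoeffding's inequality with $t=\frac1{100}$,
and by~\eqref{eq:chi} with $t=3$,
\begin{equation}\label{eq:good}
  v\text{ has at least }\frac{d}{25}\text{ witnesses}
  \qquad\text{and}\qquad\norm{B^Tv}^2\le3d,
\end{equation}
except with probability $e^{-d/5000}+e^{-d/3}\le2e^{-d/5000}$.

Fix a maximal set $\mathcal{K}$ of unit vectors in $\R^m$ with pairwise distances greater
than $\frac1{100}$. Every unit vector is within $\frac1{100}$ of a point of $\mathcal{K}$.
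The balls of radius $\frac1{200}$ around these points are disjoint and lie in a ball of
radius $\frac{201}{200}$, so $|\mathcal{K}|\le201^m\le e^{6m}$. Hence, with the stated
probability, \eqref{eq:good} holds for all $v\in\mathcal{K}$. Assume this from now on.

Approximating unit vectors by points of $\mathcal{K}$ gives
$\norm{B}\le\sqrt{3d}+\frac1{100}\norm{B}$, so $\norm{B}\le2\sqrt d$.

Now let $\norm{h-h_0}^2\le\frac d{64}$ and $S=S(h)$. A witness outside $S$ has
$|h_i-h_{0,i}|>1$, and at most $\frac d{64}$ coordinates can move this far. Each witness
inside $S$ contributes at least $1$ to $\norm{B_S^Tv}^2$. Therefore
\[
  \norm{B_S^Tv}^2\ge\frac d{25}-\frac d{64}>(0.15)^2d\qquad\text{for all }v\in\mathcal{K}.
\]
For an arbitrary unit vector $w$, passing to the nearest point of $\mathcal{K}$ gives
\[
  \norm{B_S^Tw}\ge0.15\sqrt d-\frac{\norm{B}}{100}\ge0.13\sqrt d>\frac{\sqrt d}{8},
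\]
which is the claimed lower bound. \qed

\subsection{Proof of Lemma~\ref{lem:misfit}}

By~\eqref{eq:relu}, $\norm{h_0}^2\le d$ except with probability $e^{-d/20}$. Conditionally
on $h_0$, the vector $Bh_0$ has distribution $\mathcal{N}(0,\norm{h_0}^2I_m)$. So
by~\eqref{eq:chi} with $t=4$, we have $\norm{Bh_0}^2\le4m\norm{h_0}^2$ except with
probability $e^{-m/2}$.\footnote{The corresponding step in~\cite{vanveen} bounds a
$\chi^2_m$ variable by $2m$ with failure probability $e^{-m/2}$, which does not hold for
large $m$. We use $4m$ and recover the factor of two from the ReLU through~\eqref{eq:relu}.}
When both bounds hold,
\[
  \norm{r_0}\le\norm{Bh_0}+\sqrt{dm}\le3\sqrt{dm},
\]
as claimed. \qed

\end{document}
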